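# The Cost of Training ANIL with a Linear Head

Claude

*Autonomous unpublished manuscript*

## Abstract

ANIL adapts the head of a network to each task with $N$ gradient steps, and meta-learns both the shared features and the initial head. Ji, Lee, Liang and Poor (2020) proved that $O(\mu^{-5}\epsilon^{-2})$ task evaluations reduce the squared meta gradient to $\epsilon$ when the inner loss is $\mu$-strongly convex and jointly smooth. Their motivating example is a regularized linear head, which is not jointly smooth. We determine the complexity of this example under squared loss.

For fixed $N$, the rate $\epsilon^{-2}$ is unattainable: every randomized algorithm needs $\Omega(\epsilon^{-11/4})$ evaluations. More precisely, let $\alpha$ be the inner stepsize and $G=\mu^{-1}+(1-\alpha\mu)^N\sqrt{\alpha N/\epsilon}$. On a pool of $m\le G^2/\epsilon$ tasks, the optimal number of evaluations is
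$$\Theta\Big(G\big(\sqrt m/\epsilon+(m/\epsilon)^{3/4}\big)\Big),$$
except in two explicit transition ranges, where we bound the gap. The lower bounds need only three head parameters and three training examples per task.

## 1 Introduction

Model-agnostic meta-learning (MAML; Finn et al., 2017) trains an initialization from which a few gradient steps fit a new task. ANIL (Raghu et al., 2020) restricts those steps to a small head $w$ and shares the remaining parameters $\phi$ across tasks. Ji et al. (2020) gave its first convergence analysis. For a $\mu$-strongly convex inner loss, they bound the number of gradient evaluations in $\phi$ by
$$O\big(\mu^{-4}(1-\mu^2/L^2)^{N/2}+\mu^{-5}\big)\,\epsilon^{-2}.$$

They motivate strong convexity by a linear last layer with a quadratic or regularized logistic loss. Their theorem, however, assumes that the losses are $L$-smooth jointly in $(w,\phi)$. A linear head multiplies the features, so the curvature in $\phi$ grows with $\|w\|$. Since ANIL learns the initial head, nothing bounds $\|w\|$ in advance.

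This raises two questions. Does the rate $\epsilon^{-2}$ survive for a linear head? How much of the factor $\mu^{-5}$ is necessary? We address both for the squared loss.

### 1.1 Summary of Contributions

- **Lower bound.** We prove a lower bound for all randomized algorithms, explicit in $N,\alpha,\mu,\epsilon$ and the number $m$ of tasks. For fixed $N$ and large pools it is $\Omega(\epsilon^{-11/4})$. An $O(\epsilon^{-2})$ guarantee for all pools therefore requires $N=\Omega(\log(1/\epsilon))$.

- **Matching algorithm.** A variance-reduced method that linearizes the features attains the bound for $m\le G^2/\epsilon$, with the exceptions listed in Section 3.3. For long inner loops, the optimal cost is $\sqrt m\,\mu^{-1}\epsilon^{-1}$ on small pools and $\mu^{-5/2}\epsilon^{-3/2}$ at $m=\mu^{-2}\epsilon^{-1}$.

- **Dependence on $N$.** The worst-case cost grows like $\sqrt N$ until $N\approx1/(\alpha\mu)$, then falls exponentially, and finally saturates.

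Two parts of the construction are, to our knowledge, new. First, the term $(m/\epsilon)^{3/4}$ comes from hiding the *signs of the residuals*. Each task's direction of influence is public, but its sign must be learned again after every short move. Second, bounded features exclude the coercive penalty that usually prevents stationary points far from the origin. We build a periodic hard instance instead.

### 1.2 Related Works

**Theory of MAML and ANIL.** Fallah et al. (2020) and Ji et al. (2020) prove upper bounds under global smoothness. Bertinetto et al. (2019) use ridge heads for few-shot learning. Collins et al. (2022) analyze ANIL with linear features in a generative model. Here the features are arbitrary smooth maps.

**Bilevel lower bounds.** In our convention for $\epsilon$, with condition number $\kappa$, Chen et al. (2026) prove an $\Omega(\kappa^{5/2}\epsilon^{-1})$ first-order bound. Zhou and Niu (2026) prove $\Omega(\sqrt m\,\kappa^2\epsilon^{-1})$ for finite sums. These results use an exactly solved inner problem and general smooth losses. They do not cover a learned initialization or a least-squares head.

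**Hard instances.** We borrow chains of gates with aligned feedback from Carmon et al. (2020). From Arjevani et al. (2023) we take the idea of confining the noise to the current link. Peng et al. (2026) prove the $\Omega(\sqrt m/\epsilon)$ finite-sum bound under individual smoothness by spreading each hidden direction weakly over all components. That is the closest earlier construction, and our first term rests on the same principle.

**Algorithms.** Our method combines the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) with the partial linearization of prox-linear methods (Drusvyatskiy and Paquette, 2019; Zhang and Xiao, 2022). Gower et al. (2018) also use local models as control variates.

**Notations.** Norms of matrices and derivatives are operator norms, and $\odot$ is the entrywise product. The letters $c,C$ denote positive constants that may change between occurrences.

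## 2 Problem Formulation and Algorithm

Task $i\in\{1,\dots,m\}$ has training features $X_i(\phi)$ with labels $y_i$, and test features $Z_i(\phi)$ with labels $y_i'$. Its losses are
$$L_{\mathcal S_i}(w,\phi)=\tfrac12\|X_i(\phi)w-y_i\|^2+\tfrac\mu2\|w\|^2,\qquad L_{\mathcal D_i}(w,\phi)=\tfrac12\|Z_i(\phi)w-y_i'\|^2 .$$
Write $Q_\beta(t)=\beta\sum_{j<N}(1-\beta t)^j=(1-(1-\beta t)^N)/t$. Starting from $w$, the $N$ inner gradient steps of size $\alpha$ produce
$$w^i_N=(I-\alpha\mathsf H_i)^Nw+Q_\alpha(\mathsf H_i)X_i^\top y_i,\qquad \mathsf H_i=X_i^\top X_i+\mu I. \tag{1}$$
With $z=(w,\phi)$, the meta objective is
$$F(z)=\frac1m\sum_{i=1}^mF_i(z),\qquad F_i(z)=L_{\mathcal D_i}(w_N^i,\phi).$$

A *query* $(i,\phi)$ returns the labels of task $i$, its features at $\phi$, and their Jacobians. One query determines $\nabla F_i(w,\phi)$ for every $w$. A lower bound on queries therefore also bounds the number of task meta gradients, whether tasks are sampled or chosen. We do not charge for computation on stored answers.

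### 2.1 ANIL with Linearized Features

Given an anchor $\bar z=(\bar w,\bar\phi)$, let $\hat F_i$ be $F_i$ with the features replaced by their first-order expansions at $\bar\phi$. Put $E_i=F_i-\hat F_i$, and let $\hat F,E$ be the averages over tasks.

**Algorithm 1** (radius $R$, integer $q$). Query all tasks at $\bar z=0$, and repeat the following epoch.

1. Set $z_0=\bar z$ and $v_0=0$.
2. For $k=0,\dots,q-1$:
   - From $z_k$, follow the unit-speed steepest descent curve of $z\mapsto\hat F(z)+\langle v_k,z\rangle$ for length $R/q$, reaching $z_{k+1}$. If this function's gradient norm is ever at most $\sqrt\epsilon/2$, stop there and go to step 3.
   - Draw $q$ independent uniform tasks and set $v_{k+1}=v_k+\frac1q\sum_i(\nabla E_i(z_{k+1})-\nabla E_i(z_k))$.
3. Query all tasks at the last point $z$. Return $z$ if $\|\nabla F(z)\|^2<\epsilon$. Otherwise, make $z$ the anchor if $F(z)\le F(\bar z)-R\sqrt\epsilon/4$, and keep the old anchor if not.

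### 2.2 Technical Assumptions and Definitions

**Assumption 1.** The maps $X_i,Z_i$ are $C^2$. They and their first two derivatives have norm at most $1$ everywhere. Also $\|y_i\|,\|y_i'\|\le1$ and $F(0)\le1$.

We write
$$T=\alpha N,\qquad \varrho=(1-\alpha\mu)^N,\qquad G_w=\varrho\sqrt{T/\epsilon},\qquad G=\mu^{-1}+G_w .$$

**Assumption 2.** We have $0<\alpha\le1/10$, $0<\mu\le1/4$, $T\ge1$, $m\ge16$, and $\epsilon\le c_0\mu^2$ for a small absolute constant $c_0$.

**Definition 1.** As in Ji et al. (2020), an output is *$\epsilon$-accurate* if $\mathbb E\|\nabla_wF\|^2<\epsilon$ and $\mathbb E\|\nabla_\phi F\|^2<\epsilon$. Let $\mathcal C$ be the smallest worst-case expected number of queries with which a randomized algorithm is $\epsilon$-accurate on all instances satisfying Assumption 1, in all dimensions.

## 3 Complexity Analysis

### 3.1 Lower Bound

The hard tasks come in groups whose average loss is $\Lambda(\|\xi(\phi)\|^2)$, where $\xi$ is a feature in $\mathbb R^2$. The function $\Lambda$ depends on $w$, which the algorithm chooses. We therefore need features that are hard for many functions $\Lambda$ at once.

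**Definition 2.** Fix $B,\Gamma\ge2$. A $C^2$ function $\Lambda$ has *gain* $\gamma>0$ if
$$|\Lambda'|\ge\gamma\ \text{ on }[0,\Gamma^{-2}],\qquad 2|\Lambda'(s)|+4s|\Lambda''(s)|\le B\gamma\ \text{ on }[0,1/4].$$

**Proposition 1.** *For every $B$ there is $c>0$ with the following property. Let $n\ge1$ be an integer, $0<\delta\le c$, and $\sigma:=\delta\sqrt n\le\Gamma$. Choose either*

*(a) $\ell=\sigma/\Gamma$, or*

*(b) $\ell=\sqrt\sigma/\Gamma$, provided that $\sigma\ge1$ and $\delta\le c\ell$.*

*Then there are random smooth maps $\xi_0,\dots,\xi_n$ from a Euclidean space to $\mathbb R^2$ that everywhere satisfy*
$$\|\xi_i\|\le\tfrac12,\qquad\|D\xi_i\|,\|D^2\xi_i\|\le1,\qquad\|\xi_0\|^2,\ \frac1n\sum_{i=1}^n\|\xi_i\|^2\le\Gamma^{-2}. \tag{2}$$
*Suppose an algorithm makes at most $cn/(\delta\ell)$ queries, each returning the value and derivatives of one $\xi_i$ at one point. With probability at least $0.98$, its output satisfies*
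$$\|\nabla\mathcal F_\Lambda\|\ge\frac{c\,\delta\gamma}{\Gamma^2},\qquad\text{where }\ \mathcal F_\Lambda=\Lambda(\|\xi_0\|^2)+\frac1n\sum_{i=1}^n\Lambda(\|\xi_i\|^2),$$
*simultaneously for every $\gamma$ and every $\Lambda$ of gain $\gamma$.*

Let $C_0$ be a large absolute constant. Set $G_-=G$ if $\varrho\ge C_0\sqrt\epsilon$, and $G_-=\mu^{-1}$ otherwise.

**Theorem 1.** *Under Assumption 2, let $\bar m=\min\{m,G_-^2/\epsilon\}$. Then*
$$\mathcal C\ge c\,G_-\sqrt{\bar m}/\epsilon .$$
*If $m\ge CG_-^4\epsilon$, then also*
$$\mathcal C\ge c\,G_-(\bar m/\epsilon)^{3/4}.$$
*The hard instances have at most three head parameters, and at most three training and two test examples per task.*

The two terms of $G$ have different causes. Ridge regression on features of size $\sqrt\mu$ amplifies a change in the features by $\mu^{-1}$. Separately, stationarity in $w$ can force the initial head to have norm of order $\epsilon^{-1/2}$. The inner loop then amplifies a change in the features by $\varrho\sqrt T$ times that norm.

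**Corollary 1.** *For fixed $\alpha,\mu,N$ with $T\ge1$, and all sufficiently small $\epsilon$, large pools require $\Omega(\varrho^{5/2}T^{5/4}\epsilon^{-11/4})$ queries. For fixed $\alpha,\mu$, an $O(\epsilon^{-2})$ guarantee for all pools requires $\varrho=O(\epsilon^{3/10})$, and hence $N=\Omega(\log(1/\epsilon))$.*

Both statements follow by taking $m$ large in Theorem 1, which gives $\mathcal C\ge cG_-^{5/2}\epsilon^{-3/2}$. There is no conflict with the theorem of Ji et al. (2020), whose assumptions exclude these instances. The corollary shows that no choice of meta optimizer extends their conclusion to least-squares heads.

### 3.2 Upper Bound

Set $G_+=G+\sqrt{TG_w}$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $\|\bar w\|\le4/\sqrt\epsilon$, and $R\le G_+^{-1/2}$. If $z,z'$ lie within distance $R$ of the anchor and $F(z)\le1$, then*
$$\frac1m\sum_i\|\nabla E_i(z')-\nabla E_i(z)\|^2\le L_R^2\|z'-z\|^2,\qquad L_R=C(G_++G_+^2R).$$

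The task losses can have curvature of order $G^2$. Proposition 2 shows that the stored model accounts for most of it, so fresh queries only need to track a much smoother remainder.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $m\le G_+^2/\epsilon$. Run Algorithm 1 with*
$$R=\min\{(m\epsilon)^{1/2},(m\epsilon)^{1/4}\}/G_+,\qquad q=\lceil16L_RR/\sqrt\epsilon\rceil .$$
*It returns a point with $\|\nabla F\|^2<\epsilon$ after an expected number of queries at most*
$$C\,G_+\big(\sqrt m/\epsilon+(m/\epsilon)^{3/4}\big).$$

### 3.3 Complexity Comparison

The quantities $G_-,G,G_+$ agree up to constants in two ranges.

- **Short loops**, with $\varrho\ge C_0\sqrt{T\epsilon}$. Here $G_w\ge T$, so $G_+\le2G=2G_-$.
- **Long loops**, with $\mu T\ge\log(1/\epsilon)$. Here $\varrho\le\sqrt\epsilon\,e^{-\mu T/2}$, so all three are $\Theta(\mu^{-1})$.

**Table 1.** Optimal number of queries, up to absolute constants.

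| Pool size | Fixed $N$, small $\epsilon$ | Long loop |
|---|---|---|
| $m\le1/\epsilon$ | $\varrho\sqrt{Tm}\,\epsilon^{-3/2}$ | $\sqrt m\,\mu^{-1}\epsilon^{-1}$ |
| $m=\lfloor G^2/\epsilon\rfloor$ | $\varrho^{5/2}T^{5/4}\epsilon^{-11/4}$ | $\mu^{-5/2}\epsilon^{-3/2}$ |

Two transition ranges remain. Between short and long loops, $G_w\le C_0T\le C_0\mu^{-1}\log(1/\epsilon)$, so the bounds agree up to logarithmic factors. For $1/\epsilon<m<CG_-^4\epsilon$, only the first lower bound applies, and it loses a factor $O(1+\varrho\sqrt T)$. This factor does not depend on $\epsilon$ and is constant for long loops.

## 4 Conclusion

With a least-squares head, the cost of ANIL is governed by $G=\mu^{-1}+\varrho\sqrt{T/\epsilon}$. The learned initialization worsens the exponent of $\epsilon$ until the inner loop is long enough to forget it. Theorem 1 holds for arbitrarily large pools, but we do not prove a matching upper bound for $m>G_+^2/\epsilon$. That range and the logistic head remain open.

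# Supplementary Materials

## A Proof of Proposition 1

Constants in this section depend only on $B$. We choose $\theta,\eta,M_1,M,c_1,C_1$ in that order, and the constant $c$ of the proposition last.

The instance has a register and $K=\lfloor c_1/(\delta\ell)\rfloor$ latches. The first closed latch selects one hidden sign for each $i=1,\dots,n$. The register can be stationary only when aligned with those signs, and this alignment forces the latch to open.

### A.1 Construction

The variables are the register $\psi\in\mathbb R^D$ and the latches $t_1,\dots,t_K\in\mathbb R^D$. Each block carries the inner product $\langle x,x'\rangle=D^{-1}\sum_lx_lx'_l$, and norms and gradients in these variables refer to it. Scalar functions act entrywise. We set $\phi=\ell D^{-1/2}(\psi,t_1,\dots,t_K)$, so each derivative in $\phi$ contributes a factor $1/\ell$. In both cases $\ell\le1$.

**Hidden data.** Fix $H_1,\dots,H_n\in\{\pm1\}^D$ whose entries at a uniform coordinate are unbiased and four-wise independent. One may list all sign patterns, and repeat coordinates to make $D$ as large as needed. In particular, the $H_i$ are orthonormal.

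Draw independent uniform keys $k_j\in\{\pm1\}^D$ and signs $s_j\in\{\pm1\}^n$ for $j\le K$. The vectors $v_j=n^{-1/2}\sum_is_{ji}H_i$ satisfy
$$\|v_j\|=1,\qquad\|v_j\odot v_j\|\le\sqrt3,\qquad\|v_j\|_\infty\le\sqrt n .$$

**Scalar functions.** Fix smooth functions with bounded derivatives as follows.

- For $h=1,2$, the function $\chi_h$ is nondecreasing, equals $0$ on $(-\infty,h]$, and equals $1$ on $[h+1,\infty)$. Put $\Theta=M_1(\chi_1+\chi_2)$.
- $\Upsilon$ is bounded and nondecreasing, with $\Upsilon'=10$ on $[-1,3]$.
- $b$ has period $4M$, equals $t$ for $|t|\le M/4$, vanishes on $[M,3M]$, and has $|b'|\le1$.
- $\mathsf R$ is even with period $4M$. Its derivative satisfies $\mathsf R'(2M-t)=\mathsf R'(t)$, equals $t$ for $|t|\le M/4$, and is at least $M/4$ on $[M/4,7M/4]$.

**Latches.** Define
$$x_j^+=\langle k_j,b(t_j)\rangle,\qquad x_j^-=\langle k_j,b(2M-t_j)\rangle,$$
$$o_j=1-(1-\chi_2(x_j^+))(1-\chi_2(x_j^-)),\qquad\omega_j=(1-o_j)\prod_{l<j}o_l,\qquad\vartheta_i=\frac\pi2\sum_j\omega_js_{ji}.$$
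Latch $j$ is open when $o_j=1$ and closed when $o_j=0$. Note that $\sum_j\omega_j\le1$.

**Register.** Let $A=1$ in case (a) and $A=1/\ell$ in case (b). With $\theta=1/(800B^4)$, define
$$p=A\sin(\psi/A),\qquad\mathsf c=\cos(\psi/A),\qquad h_i=\langle H_i,p\rangle,$$
$$\zeta_j=-\frac{\langle v_j,p\odot\mathsf c\rangle}{\sqrt{1+\|p\odot\mathsf c\|^2}},\qquad e_j=\chi_1(\zeta_j/\theta).$$
Bessel's inequality gives $\sum_ih_i^2\le\|p\|^2\le A^2$.

**The maps.** Put $a_j=\omega_je_j+\chi_1(x_j^+)+\chi_1(x_j^-)$ and
$$f=A^2\langle\mathbf 1,\mathbf 1-\mathsf c\rangle+\eta\sum_{j=1}^K\Big[\langle\mathbf 1,\mathsf R(t_j)\rangle-a_j\big(\Upsilon(x_j^+)-\Upsilon(x_j^-)\big)-\Theta(x_j^+)+\Theta(x_j^-)\Big].$$
Set $u_0=(\sqrt{2+\delta\ell f},\,0)$. For $i\ge1$, set $u_i=\bar u_i+(\sigma\ell/a)h_id_i$, where

| Case | $a$ | $\bar u_i$ | $d_i$ |
|---|---|---|---|
| (a) | $1$ | $(0,1)$ | $(0,\sin\vartheta_i)$ |
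| (b) | $\sigma/\Gamma$ | $a(\cos\vartheta_i,\sin\vartheta_i)$ | $(0,1)$ |

In both cases $\|\bar u_i\|=a\le1$ and $\bar u_i^\top d_i=a\sin\vartheta_i$. Finally, let $\xi_i=u_i/(C_1\Gamma)$.

### A.2 Regularity

**Lemma 1.** *For constants $|\beta_j|\le1$, the function $W=\sum_j\beta_j\omega_j$ satisfies $|\partial W/\partial o_l|\le2$. Its gradient and Hessian in $(t_1,\dots,t_K)$ have norm at most $C$.*

*Proof.* $W$ is the expected coefficient at the first failure in independent trials with success probabilities $o_l$, with coefficient $0$ if none fails. It is therefore affine in each $o_l$, and for $l<l'$,
$$|\partial_lW|\le2\prod_{k<l}o_k,\qquad|\partial_l\partial_{l'}W|\le2\prod_{k<l',\,k\ne l}o_k .$$
Each $o_l$ takes values in $[0,1]$ and has bounded Hessian, so $\|\nabla o_l\|^2\le Co_l(1-o_l)$. Hence block $l$ of $\nabla W$ has norm at most $C\sqrt{\omega_l}$. The off-diagonal Hessian blocks have norm at most $C\sqrt{\omega_l\omega_{l'}}$, and the diagonal blocks are bounded. Now use $\sum_l\omega_l\le1$. ∎

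As a function of $p\odot\mathsf c$, the statistic $\zeta_j$ has bounded gradient and Hessian. The entries of that gradient are at most $\sqrt n+A$ in absolute value. The entrywise map $\psi\mapsto p\odot\mathsf c$ has first derivative at most $1$ and second derivative at most $2/A$. Thus $\|\nabla e_j\|\le C/\theta$ and $\|\nabla^2e_j\|\le C(1+\sqrt n/A)$. Lemma 1 and the product rule give
$$|f|\le2A^2+CK,\qquad\|\nabla f\|\le A+C\sqrt K,\qquad\|\nabla^2f\|\le C(1+\sqrt n/A).$$

In both cases,
$$\delta\ell A^2\le c,\qquad\delta A\le c,\qquad\delta/\ell\le\Gamma,\qquad\sigma/(\ell A)\le\Gamma .$$
For small $c_1$ and $c$, we obtain $|\delta\ell f|\le1$, $\|D_\phi u_0\|\le C\sqrt\Gamma$, and $\|D_\phi^2u_0\|\le C\Gamma$.

For $i\ge1$, use Lemma 1 together with $|h_i|\le A$, $\|\nabla h_i\|\le1$ and $\|\nabla^2h_i\|\le1/A$. In case (a), $\sigma/\ell=\Gamma$. In case (b), $a=\Gamma\ell^2$ and $\sigma\ell/a=\Gamma\ell$. Either way, $u_i$ and its first two derivatives in $\phi$ are bounded by $C\Gamma$. Also
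$$\frac1n\sum_{i\ge1}\|u_i\|^2\le2a^2+2(\delta\ell A/a)^2\le4,$$
where case (b) uses $a^2=\sigma\ell^2$. A large $C_1$ now gives (2).

### A.3 Small Gradients Open Every Latch

Given $\Lambda$ of gain $\gamma$, put $\tilde\Lambda(s)=\pm(C_1\Gamma)^2\gamma^{-1}\Lambda(s/(C_1\Gamma)^2)$. Choose the sign so that $1\le\tilde\Lambda'\le B$ on $[0,4]$. Then $\Phi(u)=\tilde\Lambda(\|u\|^2)$ has Hessian norm at most $B$ on the ball $\|u\|\le C_1\Gamma/2$.

At a given point, define
$$\mathsf g=\frac{1}{\delta\ell\,\tilde\Lambda'(\|u_0\|^2)}\,\nabla_{(\psi,t)}\Big[\Phi(u_0)+\frac1n\sum_{i\ge1}\Phi(u_i)\Big].$$
The first term in the bracket contributes exactly $\nabla f$. Moreover,
$$\|\nabla_\phi\mathcal F_\Lambda\|\ge\frac{\delta\gamma}{(C_1\Gamma)^2}\|\mathsf g\|. \tag{3}$$

**Lemma 2.** *If $\|\mathsf g\|\le\eta/8$, then $o_j=1$ for every $j$.*

*Proof.* **Step 1: The register is bounded.** The Hessian bound gives
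$$\nabla\Phi(u_i)=2\tilde\Lambda'(a^2)\bar u_i+\varepsilon_i,\qquad\|\varepsilon_i\|\le B\sigma\ell|h_i|/a. \tag{4}$$
Let $\bar v=n^{-1/2}\sum_i\sin(\vartheta_i)H_i$, so that $\|\bar v\|\le1$. Using (4) and $\nabla h_i=H_i\odot\mathsf c$, the register block of $\mathsf g$ is
$$\mathsf g_\psi=p+\beta\,\bar v\odot\mathsf c+\mathsf e,\qquad\beta\in[2/B,2B],\qquad\|\mathsf e\|\le B\frac{\delta\ell}{a^2}\|p\|+\frac{C\eta}\theta .$$
The last term comes from the gates $e_j$, and its constant $C$ is absolute. In both cases $\delta\ell/a^2\le c$. Taking $\eta$ and $c$ small, we get
$$\|p\|\le5B,\qquad\|p+\beta\,\bar v\odot\mathsf c\|\le\frac1{8B^2}. \tag{5}$$

**Step 2: Feedback on the latches is bounded.** Regard the $o_l$ as intermediate variables. Lemma 1 gives $|\partial\vartheta_i/\partial o_l|\le\pi$.

In case (b), $\partial u_i/\partial o_l$ is perpendicular to $\bar u_i$ and has norm at most $\pi a$. By (4), $|\partial\Phi(u_i)/\partial o_l|\le\pi B\sigma\ell|h_i|$. In case (a), the corresponding bound is $\pi B\sigma\ell|h_i|(1+\sigma\ell|h_i|)$.

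Averaging over $i$ and using (5) gives at most $C\delta\ell$ in either case. Also $|\partial f/\partial o_l|\le4\eta\|\Upsilon\|_\infty$. In the normalization of $\mathsf g$, the total derivative with respect to each $o_l$ is therefore bounded by a constant $C_2$ that does not depend on $M_1$ or $M$.

**Step 3: Each latch is open or closed.** Fix $j$ and omit it from $t,k,x^\pm$. Divided by $\eta$, block $j$ of $\mathsf g$ has entries
$$g_l=\mathsf R'(t_l)-k_l\big(\lambda^+b'(t_l)+\lambda^-b'(2M-t_l)\big),\qquad\|g\|\le1/8.$$
Here $-\eta\lambda^+$ and $\eta\lambda^-$ are the normalized total derivatives with respect to $x^+$ and $x^-$.

We have $0\le\partial o_j/\partial x^\pm\le\chi_2'(x^\pm)$. Take $M_1=2\|\Upsilon\|_\infty+C_2/\eta$. Then $\Theta'$ dominates the terms obtained by differentiating $\chi_1(x^\pm)$ and $o_j$. For a sufficiently large $M\ge5$, this yields
$$0\le a_j\Upsilon'(x^\pm)\le\lambda^\pm\le M/8. \tag{6}$$

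Divide the coordinates into three classes, modulo $4M$.

- If $|t_l|\le M/4$, then $k_lb(t_l)=\lambda^++k_lg_l$ and $b(2M-t_l)=0$.
- If $|2M-t_l|\le M/4$, then $k_lb(2M-t_l)=\lambda^-+k_lg_l$ and $b(t_l)=0$.
- Otherwise $|g_l|\ge M/8$, since at most one of the two derivatives of $b$ is nonzero. Both values of $b$ are then at most $M\le8|g_l|$ in absolute value.

Let $\tau^\pm$ be the fractions of coordinates in the first two classes. Summing over coordinates gives
$$x^\pm\ge\tau^\pm\lambda^\pm-1\ge-1,\qquad\tau^++\tau^-\ge1-1/M\ge4/5 .$$
Suppose $a_j\ge1$. If both $x^\pm<3$, then (6) gives $\lambda^\pm\ge10$, so one of $x^\pm$ is at least $3$, a contradiction. Thus
$$a_j\ge1\ \Longrightarrow\ o_j=1. \tag{7}$$
If $o_j>0$, then one of $x^\pm$ exceeds $2$, and hence $a_j\ge1$. Every $o_j$ therefore lies in $\{0,1\}$.

**Step 4: There is no first closed latch.** Suppose $j$ is the first index with $o_j=0$. Then $\omega_j=1$ and $\bar v=v_j$. Put $y=\|v_j\odot\mathsf c\|\le1$. By Cauchy–Schwarz, $A\ge1$ and (5),
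$$1=y^2+\langle v_j\odot v_j,\sin^2(\psi/A)\rangle\le y+\sqrt3\,\|p\|\le y+\sqrt3\,(2By+1/8).$$
Hence $y\ge1/(8B)$. Applying (5) again,
$$-\langle v_j,p\odot\mathsf c\rangle\ge\beta y^2-\frac y{8B^2}\ge\frac1{64B^3}.$$
The denominator of $\zeta_j$ is at most $6B$, so $\zeta_j\ge2\theta$. Thus $e_j=1$ and $a_j\ge1$, which contradicts (7). ∎

### A.4 Opening the Last Latch Takes Many Queries

Call latch $l$ *dormant* at a point if $x_l^+,x_l^-<1$. Near such a point, $\chi_1(x_l^\pm)$ and $\chi_2(x_l^\pm)$ vanish.

Consider a simulated oracle with stages $j=1,\dots,K$. In stage $j$, it answers with these terms set to zero for all $l\ge j$. In particular, $\omega_l=0$ for $l>j$. The stage ends after the first query with $\zeta_j\ge\theta$, or after $n_0=\lceil\theta^2n/4\rceil$ queries. The pair $(k_j,s_j)$ is then disclosed.

Every earlier answer in the stage depends only on previously disclosed pairs and at most one sign $s_{ji}$. A point chosen during stage $j$ is therefore independent of $k_j,\dots,k_K$. By Hoeffding's inequality, each of those latches fails to be dormant there with probability at most $2e^{-D/(2M^2)}$.

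Take $D$ large and apply a union bound. With probability at least $0.99$, the simulated and true oracles agree throughout the $K$ stages, and any output produced before stage $K$ ends has $o_K=0$.

It remains to bound the stage lengths. At a query, $\zeta_j=n^{-1/2}\sum_is_{ji}\beta_i$, where the $\beta_i$ are determined by the query point and $\sum_i\beta_i^2\le1$. At most $x:=\theta^2n/4$ signs have been seen, and they contribute at most $\theta/2$. The unseen signs contribute $\theta/2$ or more with probability at most $e^{-x/2}$.

Conditionally on the past, a stage thus has fewer than $n_0$ queries with probability at most $xe^{-x/2}\le2/e<3/4$. Append dummy queries so that all stages finish. By the Azuma–Hoeffding inequality, at least $K/8$ stages have $n_0$ queries, except with probability $e^{-K/32}$. This is below $0.01$ because $\delta\le c$ makes $K$ large.

An algorithm with fewer than $Kn_0/8=\Omega(n/(\delta\ell))$ queries therefore outputs a point with $o_K=0$ with probability at least $0.98$. Lemma 2 and (3) complete the proof. ∎

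## B Proof of Theorem 1

For $0<\beta t<1$,
$$|Q_\beta^{(k)}(t)|\le k!/t^{k+1},\qquad|Q_\beta'(t)|\le Q_\beta(t)/t. \tag{8}$$
The first bound follows by termwise comparison with the infinite series. The second holds because $Q_\beta$ is nonincreasing and $tQ_\beta(t)$ is increasing.

Let $\delta=C_3\sqrt\epsilon$ and $n=\min\{\lfloor m/16\rfloor,\lfloor\Gamma^2/\delta^2\rfloor\}$, with $\Gamma$ specified below. The absolute constant $C_3$ is chosen after $B$, and $c_0$ after $C_3$.

A *group* is a set of four tasks built from a feature $\xi$, with average meta loss $\Lambda(\|\xi\|^2)$. A *copy* consists of one group for each of $\xi_1,\dots,\xi_n$ and $n$ groups for $\xi_0$, all repeated $\lfloor m/(16n)\rfloor$ times. A copy uses at most $m/2$ tasks. It contributes $\mathcal F_\Lambda$ to $F$ with a weight in $[1/8,1/4]$.

We construct instances satisfying the following property, with absolute constants $B$ and $c$.

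> **(∗)** At every point with $\|\nabla_wF\|<2\sqrt\epsilon$, the function $\Lambda$ of some copy has a gain $\gamma\ge c\Gamma^2$.

### B.1 Amplification by the Initial Head

Suppose $\varrho\ge C_0\sqrt\epsilon$ and $G_w\ge\mu^{-1}$. Take $\Gamma=G_w$ and $w=(w_\circ,w')\in\mathbb R\times\mathbb R^2$.

A group has a single training row $x=(x_0,O\xi)$ with label $0$. Here $x_0^2=1/(4T)$, and $O$ ranges over the four rotations by multiples of $\pi/2$. The test features are $Z=[\,0\ \ I_2\,]$, with zero labels. By (1),
$$w_N=\varrho w-g\,(x^\top w)\,x,\qquad g=\varrho\,Q_{\alpha'}(x_0^2+s),\qquad\alpha'=\frac\alpha{1-\alpha\mu},\qquad s=\|\xi\|^2.$$
Averaging over $O$ gives
$$\Lambda(s)=\tfrac12w_\circ^2x_0^2\,sg^2+\tfrac14\|w'\|^2\big(\varrho^2+(\varrho-sg)^2\big). \tag{9}$$

Use one copy. Each remaining task has zero training data, test row $(8\sqrt\epsilon/\varrho,0,0)$ and test label $1$. These tasks form a fraction $\tau\ge1/2$ of the pool. Assumption 1 follows from (2) and $C_0\ge8$, with $F(0)\le1/2$.

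Using $g\le4\varrho T$ and (2), we find
$$\partial_{w_\circ}F=(64\tau\epsilon+J)w_\circ-8\tau\sqrt\epsilon,\qquad0\le J\le C\varrho^2T/\Gamma^2=C\epsilon,$$
$$\nabla_{w'}F=J'w',\qquad J'\ge\varrho^2/8 .$$
Hence $\|\nabla_wF\|<2\sqrt\epsilon$ implies
$$w_\circ\ge c/\sqrt\epsilon,\qquad\|w'\|\le16/(C_0^2\sqrt\epsilon).$$

For $s\le\Gamma^{-2}\le x_0^2/4$, we have $g\ge c\varrho T$, and (8) gives $(sg^2)'\ge g^2/2$. On this interval, the first term of (9) has derivative at least $c\varrho^2Tw_\circ^2$.

By (8), the two terms of (9) contribute at most $C\varrho^2Tw_\circ^2$ and $C\varrho^2T\|w'\|^2$, respectively, to $2|\Lambda'|+4s|\Lambda''|$ on $[0,1/4]$. For large $C_0$, the second term cannot cancel the derivative of the first. Thus $\Lambda$ has gain $c\varrho^2Tw_\circ^2\ge c\Gamma^2$, which proves (∗).

### B.2 Amplification by Ridge Regression

Otherwise, take $\Gamma=\mu^{-1}$. We first check that $\varrho^2T\le1/4$. If $G_w<\mu^{-1}$, then $\varrho^2T<\epsilon/\mu^2$. If $\varrho<C_0\sqrt\epsilon$, then $\varrho^2T\le C_0\sqrt\epsilon/\mu$, because $\varrho T\le1/\mu$. Both bounds are small by Assumption 2.

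Use a scalar head and two independent copies on disjoint blocks of $\phi$. All test labels are zero, and leftover tasks have zero data.

In the first copy, $X=(\sqrt\mu,\xi^\top)^\top\in\mathbb R^{3\times1}$ and $Z=1$. The four training label vectors are $(0,\pm1,0)$ and $(0,0,\pm1)$. Then
$$\Lambda_1(s)=\tfrac14s\,Q_\alpha(2\mu+s)^2+\tfrac12w^2(1-2\alpha\mu-\alpha s)^{2N}.$$
In the second copy, all four tasks have zero training data and $Z=\xi\in\mathbb R^{2\times1}$. Then $\Lambda_2(s)=\frac12\varrho^2w^2s$. Assumption 1 follows from (2) and $Q_\alpha(2\mu+s)\le1/(2\mu)$.

For $s\le\mu^2$, we have $Q_\alpha(2\mu+s)\ge1/(3\mu)$. By (8), the first term of $\Lambda_1$ has derivative at least $c\mu^{-2}$ there. It contributes at most $C\mu^{-2}$ to $2|\Lambda_1'|+4s|\Lambda_1''|$ on $[0,1/4]$.

Since $(1-2\alpha\mu-\alpha s)^{2N}\le\varrho^4e^{-2Ts}$, the second term contributes at most $CT\varrho^4w^2\le C\varrho^2w^2$.

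If $\varrho|w|\le c/\mu$ for a small absolute $c$, then $\Lambda_1$ has a gain of order $\mu^{-2}$. Otherwise $\Lambda_2$ has gain $\varrho^2w^2/2\ge c^2\mu^{-2}/2$. Thus (∗) holds for every $w$.

### B.3 Completing the Proof

Suppose an algorithm's expected number of queries is at most one tenth of the budget in Proposition 1. By Markov's inequality, it stops within that budget with probability at least $0.9$.

Each task query is determined by one query to one $\xi_i$. Apply the proposition to each copy, treating the other copy as internal randomness. With probability at least $0.86$, its conclusion holds for all copies.

On this event, (∗) shows that either $\|\nabla_wF\|\ge2\sqrt\epsilon$ or $\|\nabla_\phi F\|\ge c\delta$. Choose $C_3$ so that $c\delta\ge2\sqrt\epsilon$. Then $\mathbb E\|\nabla F\|^2>2\epsilon$, so the algorithm is not $\epsilon$-accurate on some instance. Hence
$$\mathcal C\ge c\,n/(\delta\ell).$$

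In both constructions $G_-/2\le\Gamma\le G_-$, so $n=\Theta(\bar m)$. Case (a) gives $\mathcal C\ge c\Gamma\sqrt n/\delta^2$, which is the first bound.

If $\sigma<1$, the first bound implies the second. If $\sigma\ge1$, case (b) is available once $n\ge C\Gamma^4\delta^2$. When $n=\lfloor m/16\rfloor$, this follows from the hypothesis on $m$. When $n=\lfloor\Gamma^2/\delta^2\rfloor$, it follows because $\Gamma\epsilon\le\epsilon/\mu+\sqrt{\epsilon/\mu}$ is small. Case (b) then gives $\mathcal C\ge c\Gamma n^{3/4}\delta^{-3/2}$, which is the second bound. ∎

## C Proofs in Section 3.2

### C.1 Auxiliary Lemma

Let $\Psi(w,X,Z)=Zw_N-y'$ be the test residual, with $w_N$ given by (1).

**Lemma 3.** *If $\|X\|,\|Z\|\le2$ and $\|w\|\le5/\sqrt\epsilon$, then $\|D^k\Psi\|\le CG_+^{(k+1)/2}$ for $k=1,2,3$.*

*Proof.* Let $\tilde X=U+\mathrm iV$, with $U,V$ real, lie within distance $d\le1$ of $X$. Put $\mathsf M=\tilde X^\top\tilde X$, without conjugation. For every complex vector $v$,
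$$\operatorname{Re}v^*\mathsf Mv=\|Uv\|^2-\|Vv\|^2,\qquad\|\mathsf Mv\|^2\le18(\|Uv\|^2+\|Vv\|^2).$$
Since $\alpha'=\alpha/(1-\alpha\mu)\le1/9$, expanding the square gives $\|(I-\alpha'\mathsf M)v\|^2\le(1+4\alpha'd^2)\|v\|^2$. With $\mathsf H=\mathsf M+\mu I$, it follows that
$$\|I-\alpha\mathsf H\|\le1-\alpha\mu+2\alpha d^2. \tag{10}$$

Take $d=T^{-1/2}$. Then $\|(I-\alpha\mathsf H)^N\|\le e^3\varrho$. Cauchy's estimate bounds the $k$th derivative of this matrix in $X$ by $C\varrho T^{k/2}$.

Next take $d=\sqrt\mu/2$. The Hermitian part of $\mathsf H$ is positive definite. For $v=\mathsf H^{-1}\tilde X^\top y$,
$$\|Uv\|^2+\tfrac34\mu\|v\|^2\le\operatorname{Re}v^*\mathsf Hv\le\|Uv\|+\tfrac12\sqrt\mu\,\|v\|,$$
which implies $\|v\|\le\mu^{-1/2}$. By (10), the vector $Q_\alpha(\mathsf H)\tilde X^\top y=(I-(I-\alpha\mathsf H)^N)v$ has norm at most $2\mu^{-1/2}$. Cauchy's estimate bounds its $k$th derivative by $C\mu^{-(k+1)/2}$.

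Since $\Psi$ is affine in each of $w$ and $Z$,
$$\|D^k\Psi\|\le C\big(\mu^{-(k+1)/2}+G_wT^{(k-1)/2}\big).$$
The claim follows from $G_w\le G_+$ and $G_wT\le G_+^2$. ∎

### C.2 Proof of Proposition 2

Let $r$ and $\hat r$ be the residuals of one task with true and linearized features. Within distance $R$ of the anchor, the two sets of features differ by $O(R^2)$. Their Jacobians differ by $O(R)$, and their second derivatives by $O(1)$.

Lemma 3, the chain rule and $R\le G_+^{-1/2}$ give
$$\|r-\hat r\|\le CG_+R^2,\qquad\|Dr-D\hat r\|\le CG_+R,\qquad\|D^2r-D^2\hat r\|\le CG_+,$$
as well as $\|Dr\|,\|D\hat r\|\le CG_+$ and $\|D^2\hat r\|\le CG_+^{3/2}$. Now
$$\nabla^2E_i=Dr^\top Dr-D\hat r^\top D\hat r+r\cdot(D^2r-D^2\hat r)+(r-\hat r)\cdot D^2\hat r,$$
so $\|\nabla^2E_i\|\le C(G_+^2R+G_+\|r\|)$.

On the segment from $z$ to $z'$, we have $\|r\|\le\sqrt{2F_i(z)}+CG_+R$. Integrate along the segment, square, and average over $i$ using $F(z)\le1$. ∎

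### C.3 Proof of Theorem 2

The hypothesis on $m$ gives $R\le G_+^{-1/2}$. Each change of anchor moves it by at most $R$ and lowers $F$ by at least $R\sqrt\epsilon/4$. Since $F\ge0$ and $F(0)\le1$, there are at most $4/(R\sqrt\epsilon)$ changes. Every anchor thus has $F(\bar z)\le1$ and $\|\bar w\|\le4/\sqrt\epsilon$, as Proposition 2 requires.

Fix an epoch and put $\Delta_k=v_k-\nabla E(z_k)$. This is a martingale with $\Delta_0=0$. Stop it when the epoch ends or when $\|\Delta_k\|>\sqrt\epsilon/8$.

Suppose it has not stopped at step $k$, and that $F(z_k)\le1$. Along the next curve,
$$\|\nabla\hat F+v_k-\nabla F\|\le\sqrt\epsilon/8+L_RR/q\le\sqrt\epsilon/4 .$$
Hence $F$ decreases at rate at least $\sqrt\epsilon/4$ along the curve. If the curve stops early, its endpoint has $\|\nabla F\|\le3\sqrt\epsilon/4$. By induction, $F(z_k)\le1$ up to the stopping time.

By Proposition 2, each increment of the stopped martingale has conditional second moment at most $L_R^2(R/q)^2/q$. These sum to at most $L_R^2R^2/q^2\le\epsilon/256$. By Chebyshev's inequality, the threshold $\sqrt\epsilon/8$ is crossed with probability at most $1/4$.

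With probability at least $3/4$, an epoch therefore returns a point or changes the anchor. The expected number of epochs is $O(1/(R\sqrt\epsilon))$.

Finally, $L_RR=C(G_+R+G_+^2R^2)=O(\sqrt{m\epsilon})$, so $q=O(\sqrt m)$. An epoch costs at most $m+2q^2=O(m)$ queries. The expected total is
$$O\Big(\frac m{R\sqrt\epsilon}\Big)=O\Big(G_+\big(\sqrt m/\epsilon+(m/\epsilon)^{3/4}\big)\Big).\qquad∎$$
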